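# Escaping Output Dimension Collapse: The Exact Error of the Best Possible Translator in Zero-shot Brain-to-image Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Brain-to-image reconstruction relies on a translator fitted to far fewer stimuli than there are latent features. Naive linear translators then predict only inside the span of the training outputs, a failure known as output dimension collapse. Sparse regression can leave this span. It has not been known how much of what lies outside can be recovered by any method, or whether nonlinear translators recover more.

We answer both questions in a student–teacher model where noisy voxels respond linearly to Gaussian features through independent weights with a general distribution. We determine the exact asymptotic minimum of the prediction error over all translators. Recovery outside the training span is controlled by one coefficient, which is zero for Gaussian weights and positive for all others. Hence, at any data scale between zero and one and at any noise level, adding voxels drives the error to zero if and only if the weights are non-Gaussian. The optimum is attained by a translator that is linear in the test activity. We also obtain the sharp threshold for identifying unseen images. The proofs rest on a new law for the error covariance of Bayesian linear regression given its design.

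## 1 Introduction

Brain-to-image reconstruction is informative only if it works for images unlike those seen in training. In the Translator–Generator pipeline (Shirakawa et al., 2025), a translator maps the activity of $d_{\rm in}$ voxels to $d_{\rm out}$ latent features, and a generator turns the features into an image. Recording time limits the number $n$ of training stimuli, so the data scale $n/d_{\rm out}$ is small.

Otsuka, Nagano and Kamitani (2026) showed that this alone causes output dimension collapse (ODC): ridge regression and its relatives predict only linear combinations of the training outputs. They measured the loss by the *best prediction*, the projection of the true features onto that span. They analyzed variable selection as a remedy, and left open whether nonlinear translators can support zero-shot prediction.

These analyses concern particular algorithms. They do not tell us whether the missing component of a stimulus is absent from the data or merely overlooked. To decide this, we compute the smallest error that any translator can achieve. In our model, a collapsed translator at data scale $\gamma<1$ has out-of-subspace error $1-\gamma$. We prove that the optimal value is

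$$\frac{1-\gamma}{1+\tau\zeta}.$$

Here $\zeta$ measures the non-Gaussianity of voxel tuning at the resolution the training data provide, and $\tau$ is an effective signal-to-noise ratio that grows with the number of voxels. Both are given by scalar equations.

We make three contributions:

1. the exact optimal error, with a necessary and sufficient condition for escaping ODC;
2. an analysis of nonlinear translators, showing that a broad class of networks never escapes and that no translator improves asymptotically on the best linear one;
3. consequences for sparse tuning, out-of-domain stimuli, generators and image identification.

## 2 Preliminaries

We write $d=d_{\rm out}$ and $p=d_{\rm in}$. The training set is $\mathcal D=\{(x^{(i)},y^{(i)})\}_{i=1}^n$, with activity $x^{(i)}\in\mathbb R^p$ and features $y^{(i)}\in\mathbb R^d$. The matrix $Y_{\rm tr}\in\mathbb R^{n\times d}$ has rows $y^{(i)}$. A *translator* is any measurable, possibly randomized, rule that produces $\hat y$ from $\mathcal D$ and one test pattern $x_{\rm te}$.

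Let $\Pi$ project onto the orthogonal complement of the training outputs. The prediction error and the out-of-subspace error are

$$R(\hat y)=\frac1d\,\mathbb E\|\hat y-y_{\rm te}\|^2,\qquad R_{\rm out}(\hat y)=\frac1d\,\mathbb E\|\Pi(\hat y-y_{\rm te})\|^2 .$$

A collapsed translator has $\Pi\hat y=0$, so its $R_{\rm out}$ is the error of the best prediction.

Limits are taken with $n/d\to\gamma\in(0,\infty)$ and $p/d\to\delta\in(0,\infty)$. We write $\approx$ when the difference of two quantities tends to zero. Logarithms are natural.

## 3 Related work

Decoding by inverting voxel-wise encoding models is an established practice (Kay et al., 2008; Naselaris et al., 2009; Nan et al., 2026). Our optimal translator has the form used by Schoenmakers et al. (2013). What is new is its optimality and its exact error.

For a single voxel, the optimal mean squared error of the estimated weights is given by the replica formula, proved by Reeves and Pfister (2019) and Barbier et al. (2019). We use that result. It gives only the trace of the error covariance, whereas ODC depends on how the error is spread over directions.

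A resolvent form for this covariance is suggested by expectation-consistent inference and vector approximate message passing (Opper and Winther, 2005; Rangan et al., 2019). Celentano et al. (2023) studied posterior marginals in regression. El Alaoui and Gaitonde (2024) proved a resolvent approximation for a spin glass at high temperature. Our covariance law requires neither high temperature nor the success of an algorithm.

Related problems arise in communications, where training stimuli play the role of pilots. Hassibi and Hochwald (2003) bounded capacity for Gaussian channels, and Zhang et al. (2017) used channel sparsity for blind detection. Krzakala et al. (2013) gave replica predictions for matrix factorization. Non-Gaussianity is also known to give identifiability in overcomplete independent component analysis (Wang and Seigal, 2024), which corresponds here to infinitely many voxels. We know of no earlier exact decoding error for non-Gaussian weights with $n$, $p$ and $d$ proportional.

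## 4 Output dimension collapse by symmetry

A nonlinear translator can produce outputs outside the training span, but these outputs need not be useful. Call a translator *rotation-equivariant* if, for every orthogonal $O$, replacing each $y^{(i)}$ by $Oy^{(i)}$ changes the law of $\hat y$ into that of $O\hat y$.

**Proposition 1 (Equivariant translators do not escape).** *For a rotation-equivariant translator, any training set and any test pair,*

$$\mathbb E\|\Pi(\hat y-y_{\rm te})\|^2=\|\Pi y_{\rm te}\|^2+\mathbb E\|\Pi\hat y\|^2,$$

*where the expectation is over the translator's own randomness.*

Indeed, the reflection $I-2\Pi$ fixes every training output. So $\Pi\hat y$ and $-\Pi\hat y$ have the same law, and the parallelogram identity gives the claim. This is the output-side version of an argument of Ng (2004).

The proposition covers networks of any depth and width whose last layer is affine, with isotropic Gaussian or zero initialization. Training may use stochastic gradient descent, momentum and weight decay, with a squared or inner-product contrastive loss. Rotating the targets and the initial last layer then rotates that layer at every step and leaves the other layers unchanged. Coordinate-wise optimizers such as Adam are not covered.

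An escape from ODC must therefore use the feature axes. We next determine how much they can give.

## 5 Leveraging non-Gaussian voxel tuning

**Assumption 1 (Linear encoding teacher).** *Fix $\sigma>0$ and a distribution $P$ with mean $0$, variance $1$ and finite moments of all orders. The matrix $W\in\mathbb R^{p\times d}$ has independent entries with law $P$. Each training or test pair is generated by*

$$x=\frac1{\sqrt d}Wy+\sigma\epsilon,\qquad y\sim\mathcal N(0,I_d),\quad \epsilon\sim\mathcal N(0,I_p),$$

*with all features, all noise vectors and $W$ independent. The student knows $P$ and $\sigma$.*

Otsuka et al. generate the features from the voxels. With independent weights, that teacher separates into one regression per output, and Fact 1 below already gives its optimal error. We follow the direction of the experiment, in which the stimulus drives the voxels and the recording is noisy. When $p\gg d$, the vector $y$ is close to $\sqrt d\,W^\top x/p$, so a sparse $W$ also describes a sparse brain-to-feature mapping.

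Put $M=Y_{\rm tr}/\sqrt d$. A voxel with weights $w\in\mathbb R^d$ has training responses

$$t=Mw+\sigma\epsilon\in\mathbb R^n,\tag{1}$$

and we write $\hat w=\mathbb E[w\mid t,M]$. Let $I_P(s)$ and $\operatorname{mmse}_P(s)$ be the mutual information and minimum mean squared error of the scalar channel $\sqrt s\,w_1+Z$, with $w_1\sim P$ and $Z\sim\mathcal N(0,1)$. Define

$$\Phi_\gamma(u)=I_P\Big(\frac{\gamma}{\sigma^2+u}\Big)+\frac\gamma2\Big[\log\Big(1+\frac u{\sigma^2}\Big)-\frac u{\sigma^2+u}\Big],\qquad i(\gamma)=\min_{0\le u\le1}\Phi_\gamma(u).$$

Call $\gamma$ *regular* if the minimizer, denoted $m$, is unique. All but countably many data scales are regular (Appendix A.1).

**Fact 1 (Barbier et al., 2019; see also Reeves and Pfister, 2019).** *For every $\gamma>0$, $\frac1dI(w;t\mid M)\to i(\gamma)$. For regular $\gamma$, $\frac1d\mathbb E\|w-\hat w\|^2\to m$.*

The second statement is equivalent to their formula $\sigma^2+m$ for the optimal generalization error. Set

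$$v=\sigma^2+m,\qquad \theta=\frac\gamma v,\qquad \omega=\frac1m-\theta,\qquad \zeta=1-\frac1\omega .\tag{2}$$

The minimizer satisfies $m=\operatorname{mmse}_P(\theta)\le1/(1+\theta)$. Thus $\omega\ge1$ and $0\le\zeta<1$. We call $\zeta$ the *escape coefficient*.

**Definition 1 (Posterior inversion).** *With $\hat W=\mathbb E[W\mid\mathcal D]$, let*

$$\hat y^\star=\frac1{v\sqrt d}\,Q\hat W^\top x_{\rm te},\qquad Q=\Big(I+\frac{\hat W^\top\hat W}{vd}\Big)^{-1}.$$

Let $\nu_\gamma$ be the Marchenko–Pastur limit of the spectrum of $M^\top M$. It has an atom $(1-\gamma)_+$ at zero and density $\sqrt{(4\gamma-(s-1-\gamma)^2)_+}\,/(2\pi s)$.

**Theorem 1 (Exact error of the best translator).** *Under Assumption 1, let $\gamma$ be regular and put $g(s)=1-(\omega+s/\sigma^2)^{-1}$. Let $(\tau,R^\star)$ be the unique solution with $\tau>0$ of*

$$R^\star=\int\frac{\nu_\gamma(ds)}{1+\tau g(s)},\qquad v\tau=\delta-1+R^\star.\tag{3}$$

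*Then, with infima over all translators,*

$$\inf_{\hat y}R(\hat y)\approx R(\hat y^\star)\approx R^\star,\qquad \inf_{\hat y}R_{\rm out}(\hat y)\approx R_{\rm out}(\hat y^\star)\approx\frac{(1-\gamma)_+}{1+\tau\zeta}.$$

Appendix A.4 contains the proof. The translator $\hat y^\star$ is linear in $x_{\rm te}$. Nonlinearity is useful in learning the weights, but applying it to the test activity gains nothing asymptotically.

**Corollary 1 (When collapse can be overcome).** *Let $\gamma<1$ be regular. Then $\zeta=0$ if and only if $P$ is Gaussian. In that case no translator asymptotically improves on the best prediction. For every other $P$, the optimal out-of-subspace error is strictly below $1-\gamma$ at every $\delta>0$, and*

$$\frac{1-\gamma}{1+\zeta\delta/v}\le R^\star\le\frac1{1+\zeta(\delta-1)_+/v}.$$

*In particular, $R^\star\to0$ as $\delta\to\infty$.*

The proof is in Appendix A.5. Vanishing error extends to irregular data scales by discarding some training pairs.

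Theorem 1 rests on the following description of what one voxel reveals.

**Theorem 2 (Covariance law).** *In model (1), let $\gamma$ be regular and $C=\mathbb E[(w-\hat w)(w-\hat w)^\top\mid M]$. Then*

$$\frac1d\,\mathbb E\Big\|C-\Big(\omega I+\frac{M^\top M}{\sigma^2}\Big)^{-1}\Big\|_F^2\approx0 .$$

We prove it in Appendix A.3. The resolvent is the posterior covariance for Gaussian weights of variance $1-\zeta$. Non-Gaussian tuning therefore acts as if a fraction $\zeta$ of the variance of every weight had been disclosed in advance. This knowledge is spread evenly over the directions that no training stimulus has probed, and it accumulates across voxels.

For bounded $P$, approximate message passing attains $R^\star$ to any fixed accuracy in polynomial time whenever $u=\operatorname{mmse}_P(\gamma/(\sigma^2+u))$ has a single solution. This includes all $\gamma<\sigma^4/\mathbb Ew_1^4$ (Appendix A.5).

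## 6 Quantifying zero-shot prediction for sparse tuning and unseen stimuli

We first specialize to the binary weights of Otsuka et al., standardized and drawn independently with non-zero weight ratio $a$.

**Corollary 2 (Sparse tuning at small data scales).** *Let $P$ be the law of $(B-a)/\sqrt{a(1-a)}$ with $B\sim\mathrm{Bernoulli}(a)$. Let $a\to0$ along regular data scales.*

*(a) If $\gamma/(a(1+\sigma^2))\to\alpha^2\in(0,\infty)$, then, uniformly in $\delta$,*

$$R^\star=\Big(1+\frac{\delta a}{1+\sigma^2}\big(e^{\alpha^2}-1-\alpha^2\big)\Big)^{-1}+o(1).$$

*(b) Fix $\delta$ and let $\gamma\sim 2c\,a\log(1/a)/\log(1+\sigma^{-2})$. If $c<1$, then $R^\star\to1$. If $c>1$, then $R^\star$ tends to the optimal error with $W$ known.*

Part (b) combines Theorem 1 with the all-or-nothing theorem of Reeves et al. (2019). In part (a), $\alpha$ is the parameter that sets the hit rate in Theorem 1 of Otsuka et al. In this regime $m\to1$, so no method recovers a positive fraction of the variance of the weights. Reconstruction nevertheless becomes perfect when $\delta a\to\infty$. Accurate recovery of the mapping is thus not necessary for zero-shot prediction.

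We next allow test stimuli unlike the training stimuli. Fix $\ell_d=o(\sqrt d)$, and let $\mathcal Y_d$ be the set of standardized vectors with $\sum_l y_l=0$, $\|y\|^2=d$ and $\max_l|y_l|\le\ell_d$.

**Theorem 3 (Unseen stimuli, generators and identification).** *Keep the training model of Theorem 1.*

*(a) Uniformly over fixed $y_{\rm te}\in\mathcal Y_d$, $\frac1d\mathbb E\|\hat y^\star-y_{\rm te}\|^2\approx R^\star$.*

*(b) If $y_{\rm te}$ has any distribution on $\mathcal Y_d$ and is independent of $(W,\mathcal D)$, then*

$$I(y_{\rm te};x_{\rm te}\mid\hat y^\star,\mathcal D)=o(d).$$

*(c) Let $y_{\rm te}$ be chosen uniformly from a known list of $\lceil e^{\beta d}\rceil$ new independent $\mathcal N(0,I_d)$ vectors. The optimal probability of identifying it tends to $1$ if $\beta<\beta^\star$ and to $0$ if $\beta>\beta^\star$, where*

$$\beta^\star=\frac12\Big[\int\log(1+\tau g)\,d\nu_\gamma+\delta\log\frac{\delta}{v\tau}+v\tau-\delta\Big].$$

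See Appendix A.6 for the proof. By part (b), whatever image prior on $\mathcal Y_d$ a generator uses, the linear translator withholds from it a vanishing amount of information per feature.

## 7 Discussion

ODC has two possible causes. It can come from the symmetry of the learning rule, as in Proposition 1, and then a better translator may remove it. It can also come from the data, and in our model this happens exactly for Gaussian tuning. Sparsity is one way to make the escape coefficient large, but any departure from Gaussianity makes it positive.

Theorem 1 also quantifies the trade-off between stimuli, noise and voxels. Equation (3) gives $R^\star\ge1-\delta$, so accurate recovery of unstructured features needs about as many voxels as features, and many more when $\zeta$ is small. We do not claim large gains on present fMRI datasets.

The model is idealized. The training features are white, and the weights and noise are independent across voxels. Correlated noise or overlapping tuning could reduce the value of additional voxels. We decode one test pattern at a time, and we do not claim an efficient algorithm when the scalar equation has several solutions. Correlated features are the most important remaining case.

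**Broader Impact Statement.** Limits on decoding can help separate recovered content from content supplied by a generator. Better decoding also bears on mental privacy, and its use requires informed consent.

## A Supplementary Materials

Throughout, $\gamma$ is regular and $K$ denotes a constant independent of $d$. We have $\|M\|\le2+\sqrt\gamma$ outside an event of exponentially small probability. Quantities such as $\|M\|$, $\|w\|^2/d$ and their posterior means have bounded moments of all orders. We use this to pass from convergence in probability to convergence of moments.

### A.1 Concentration of the single-voxel posterior

We first record properties of $\Phi_\gamma$. Since $I_P'=\frac12\operatorname{mmse}_P$ (Guo et al., 2005),

$$\partial_u\Phi_\gamma(u)=\frac{\gamma}{2(\sigma^2+u)^2}\Big[u-\operatorname{mmse}_P\Big(\frac\gamma{\sigma^2+u}\Big)\Big].$$

Every minimizer is therefore interior and makes the bracket vanish. At such a point, $\partial_\gamma\Phi_\gamma(u)=\frac12\log(1+u/\sigma^2)$. The function $i$ is concave, and distinct minimizers give distinct supergradients. So at most countably many $\gamma$ are irregular. At regular $\gamma$, the envelope theorem gives

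$$i'(\gamma)=\tfrac12\log(1+m/\sigma^2).\tag{4}$$

In model (1), let $c_1,\dots,c_d$ be the columns of $M$, and put $\hat\epsilon=\mathbb E[\epsilon\mid t,M]$ and $\Gamma=\operatorname{Cov}(w\mid t,M)$. The *cavity system* is obtained by deleting $c_1$ and $w_1$. Its observation is $t^0=t-c_1w_1$.

For a fixed matrix $H$ with columns $H_l$, and $z=Hw+N$ with $N$ standard normal, independence of the weights gives

$$0\le I(w;z)-I(w_{-l};z\mid w_l)=I(w_l;z)\le I(w_l;z\mid w_{-l})\le\tfrac12\|H_l\|^2.\tag{5}$$

The term $I(w_{-l};z\mid w_l)$ does not depend on $H_l$. By (5), the cavity system has the same limiting mutual information $i$. Its mean squared error per coordinate is at most $m+o(1)$, because it is the original system with $w_1$ revealed. These are the only consequences of Fact 1 used in the next lemma.

**Lemma 1.** *The following hold in both systems.*

*(a) $\|\Gamma\|_F=o_P(d)$.*

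*(b) If $\|A\|\le1$ and $(M,A)$ is independent of $(w,\epsilon)$, then*

$$\mathbb E\big|\hat w^\top A\hat w-\operatorname{tr}\big(A\,\mathbb E[\hat w\hat w^\top\mid M]\big)\big|=o(d).$$

*(c) Let $z$ be $w$ or $\epsilon$, with posterior mean $\hat z$ and independent posterior draws $z',z''$. Up to errors $o_P(d)$,*

$$\|\hat z\|^2=\mathbb E\|\hat z\|^2,\qquad\|z'-\hat z\|^2=\mathbb E\|z-\hat z\|^2,\qquad\langle z'-\hat z,z''-\hat z\rangle=0.$$

*Proof.* We add a weak Gaussian observation, a standard device (Barbier et al., 2019; El Alaoui and Montanari, 2022). Let $B$ have $O(d)$ rows and $\|B\|\le1+\|M\|$, with $(M,B)$ independent of $(w,\epsilon)$. Observe $V=\sqrt\lambda Bw+N$, with new standard normal noise $N$. Let $\hat w_\lambda$ and $\Gamma_\lambda$ be the new posterior mean and covariance, and put $m_\lambda=\frac1d\mathbb E\operatorname{tr}\Gamma_\lambda$. All posteriors and mutual informations are conditional on the matrices.

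*Step 1: the posterior mean moves little.* Let $t^+$ consist of $k=\lfloor\sqrt\lambda\,d\rfloor$ new responses of the form (1). The chain rule and the Gaussian upper bound on entropy give

$$I(w;t^+\mid t)\le I(w;V)+I(w;t^+\mid t,V)\le K\lambda d+\frac k2\log\Big(1+\frac{m_\lambda}{\sigma^2}\Big).$$

The left side divided by $d$ tends to $i(\gamma+\sqrt\lambda)-i(\gamma)$. By (4), $\liminf_d m_\lambda\ge m-\kappa(\lambda)$, where $\kappa(\lambda)\to0$ as $\lambda\to0$. Hence

$$\mathbb E\|\hat w_\lambda-\hat w\|^2=d(m_0-m_\lambda)\le(\kappa(\lambda)+o(1))\,d.\tag{6}$$

*Step 2: part (a).* Take $B=I$. Then $\frac{d}{d\lambda}\mathbb E\operatorname{tr}\Gamma_\lambda=-\mathbb E\|\Gamma_\lambda\|_F^2$ (Payaró and Palomar, 2009). So some $\lambda'\le\lambda$ has $\mathbb E\|\Gamma_{\lambda'}\|_F^2\le d/\lambda$. Since $\Gamma=\mathbb E[\Gamma_{\lambda'}\mid t]+\operatorname{Cov}(\hat w_{\lambda'}\mid t)$, equation (6) gives

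$$\mathbb E\|\Gamma\|_F\le\sqrt{d/\lambda}+(\kappa(\lambda)+o(1))\,d.$$

Let $d\to\infty$ and then $\lambda\to0$.

*Step 3: part (b).* Let $A=B^\top B$. Let $J$ be the mutual information of $w$ and $V$ under the conditional law given the realized $(t,M,B)$. The I-MMSE identity gives $J=\frac12\int_0^\lambda\mathbb E[\operatorname{tr}A\Gamma_u\mid t]\,du$, with a decreasing integrand. By (6),

$$\mathbb E\big|\operatorname{tr}A\Gamma-2J/\lambda\big|\le\mathbb E\|B(\hat w_\lambda-\hat w)\|^2\le K(\kappa(\lambda)+o(1))\,d.\tag{7}$$

Up to a constant, $J=\mathbb E[\log f(t)-\log f(t,V)\mid t]$, where $f$ denotes densities given $(M,B)$. After rescaling, both are densities of a vector $z=Hw+N$. Such a density satisfies $\nabla\log f=-\mathbb E[N\mid z]$ and $\nabla^2\log f\succeq-I$.

Resampling one coordinate of $(w,N)$ moves $z$ by $Dh$, where $h$ is a column of $[H,I]$ and $\mathbb ED^4\le K$. Thus

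$$\log f(z)-\log f(z+Dh)\le D\,\mathbb E[\langle h,N\rangle\mid z]+\tfrac12D^2\|h\|^2.$$

The one-sided Efron–Stein inequality now gives $\operatorname{Var}\log f(z)\le K\sum_h(\|h\|^2+\|h\|^4)$. Therefore $\mathbb E\operatorname{Var}(J\mid M,B)=O(d)$. Combining this with (7) and letting $\lambda\to0$,

$$\mathbb E\big|\operatorname{tr}A\Gamma-\mathbb E[\operatorname{tr}A\Gamma\mid M,B]\big|=o(d).$$

Finally, $\hat w^\top A\hat w=\mathbb E[w^\top Aw\mid t]-\operatorname{tr}A\Gamma$, and $\operatorname{Var}(w^\top Aw\mid A)\le K\|A\|_F^2$. This proves (b) for $A\succeq0$. For general $A$, symmetrize and split into positive and negative parts.

*Step 4: part (c).* For $B=I$ or $B=M$, apply Efron–Stein over the columns of $M$, using (5). This gives $\operatorname{Var}\mathbb E[J\mid M]=O(d)$. So $\operatorname{tr}A\Gamma$ is within $o_P(d)$ of its unconditional mean.

The posterior covariance $\Gamma_z$ of $z$ is $\Gamma$ or $M\Gamma M^\top/\sigma^2$. Its trace thus concentrates, and $\|\Gamma_z\|_F=o_P(d)$. The first claim follows from $\|\hat z\|^2=\mathbb E[\|z\|^2\mid t]-\operatorname{tr}\Gamma_z$ and the law of large numbers.

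The conditional second moments of $\langle z'-\hat z,z''-\hat z\rangle$ and $\langle\hat z,z'-\hat z\rangle$ are $\|\Gamma_z\|_F^2$ and $\hat z^\top\Gamma_z\hat z$. Both are $o_P(d^2)$. This gives the third claim. The second follows from

$$\|z'-\hat z\|^2=\|z'\|^2-\|\hat z\|^2-2\langle\hat z,z'-\hat z\rangle,$$

since $z'$ has the law of $z$. ∎

### A.2 Reduction of one weight to a scalar channel

We use a classical observation on random projections (see Diaconis and Freedman, 1984), followed by a cavity argument in the style of Talagrand (2011). Let $\mathcal W_2$ denote the quadratic Wasserstein distance.

**Lemma 2.** *Let $\xi,\xi'$ be conditionally independent with a common random law $\mu_d$. If $(\xi,\xi')$ converges in distribution to $\mathcal N(0,cI_2)$, then $\mu_d\to\mathcal N(0,c)$ weakly in probability. If also $\mathbb E\xi^2\to c$, then $\mathbb E\,\mathcal W_2^2(\mu_d,\mathcal N(0,c))\to0$.*

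*Proof.* Let $\psi$ be bounded and continuous, with mean zero under $\mathcal N(0,c)$. Then $\mathbb E(\int\psi\,d\mu_d)^2=\mathbb E\psi(\xi)\psi(\xi')\to0$. Under the additional hypothesis, $\xi^2$ is uniformly integrable, and truncation gives the second claim. ∎

Let $\hat\epsilon^0=\mathbb E[\epsilon\mid t^0,M_{-1}]$ and $Z=\sqrt d\,\langle c_1,\hat\epsilon^0/\|\hat\epsilon^0\|\rangle$, using a fixed unit vector if $\hat\epsilon^0=0$. Then $Z$ is standard normal and independent of $(w,\epsilon,M_{-1})$. Put

$$r=w_1+Z/\sqrt\theta,\qquad\eta(r)=\mathbb E[w_1\mid r],\qquad h=M^\top\hat\epsilon/\sigma .$$

**Lemma 3.** *We have $\|\hat\epsilon^0\|^2/(\sigma^2d)\to\theta$ in probability. Moreover, in $L^2$,*

$$\hat w_1-\eta(r)\to0,\qquad h_1-\theta(r-\eta(r))\to0.$$

*Proof.* By Lemma 1(c), every subsequence has a further subsequence along which $\|\hat\epsilon^0\|^2/(\sigma^2d)$ tends in probability to a constant $\theta'$. We work along it.

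Let $w'_{-1}$ be a draw from the cavity posterior, and put $\epsilon'=(t^0-M_{-1}w'_{-1})/\sigma$. Define

$$b=\frac{\langle c_1,\hat\epsilon^0\rangle}\sigma,\qquad\xi=\frac{\langle c_1,\epsilon'-\hat\epsilon^0\rangle}\sigma,\qquad k=\frac{\|c_1\|^2}{\sigma^2}.$$

Then $b-\sqrt{\theta'}Z\to0$ and $k\to\gamma/\sigma^2$ in probability. The column $c_1$ is Gaussian and independent of the cavity system. By Lemmas 1(c) and 2, the conditional law $\mu_d$ of $\xi$ given $(M,w,\epsilon)$ tends to $\mu=\mathcal N(0,\gamma/\sigma^2-\theta')$.

For a candidate first weight $u$, put $\Delta=w_1-u$. The full residual is $t-c_1u-M_{-1}w'_{-1}=\sigma\epsilon'+\Delta c_1$. By Bayes' rule, the law of $(u,\xi)$ under the full posterior is

$$\pi_d(du,d\xi)\propto\exp\big(-\Delta(b+\xi)-\tfrac12k\Delta^2\big)\,P(du)\,\mu_d(d\xi).\tag{8}$$

The quantities $\hat w_1$ and $h_1$ are the $\pi_d$-means of $u$ and of $b+\xi+k\Delta$.

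We justify passing to the limit in (8). Jointly with $M$, a full posterior draw of the weights and noise has the law of $(w,\epsilon)$. Hence $\mathbb E\int(u^4+\xi^4)\,d\pi_d$ is bounded, and the random measures $\pi_d$ are tight in $\mathcal W_2$. Take any joint subsequential limit of $(w_1,Z,\pi_d)$. Testing (8) against pairs of continuous compactly supported functions shows that the limiting measure is proportional to the right side of (8), with $b,k,\mu_d$ replaced by $\sqrt{\theta'}Z,\gamma/\sigma^2,\mu$.

Integrating out $\xi$ leaves a law proportional to

$$\exp\big(-\tfrac12(\sqrt{\theta'}\Delta+Z)^2\big)P(du).$$

This is the posterior of the scalar channel $\sqrt{\theta'}w_1+Z$. Given $u$, the mean of $\xi$ is $-\Delta(\gamma/\sigma^2-\theta')$. So the limiting mean of $b+\xi+k\Delta$ given $u$ is $\sqrt{\theta'}Z+\theta'\Delta$.

By exchangeability and Fact 1, $m=\lim\mathbb E(w_1-\hat w_1)^2=\operatorname{mmse}_P(\theta')$. Since $\operatorname{mmse}_P$ is strictly decreasing, $\theta'=\theta$. The two approximations follow in probability, and in $L^2$ by the moment bounds. ∎

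### A.3 Proof of Theorem 2

Put $S=M^\top M/\sigma^2$, $e=w-\hat w$ and $\varphi=h+\omega e$. Since $\hat\epsilon=\epsilon+Me/\sigma$, we have $\varphi=M^\top\epsilon/\sigma+(S+\omega I)e$. Also $\mathbb E[ew^\top\mid M]=C$. This gives the exact identity

$$\mathbb E[\varphi w^\top\mid M]=(S+\omega I)C.\tag{9}$$

By Lemma 3 and $\theta+\omega=1/m$, we have $\varphi_1=w_1+F(w_1,Z)+o_{L^2}(1)$, where

$$F(w_1,Z)=\sqrt\theta\,Z+\frac{w_1-\eta(r)}m-w_1 .$$

The error $w_1-\eta(r)$ is orthogonal to all functions of $r$. Its inner products with $1$, $w_1$ and $Z=\sqrt\theta(r-w_1)$ are therefore $0$, $m$ and $-\sqrt\theta\,m$. Hence

$$\mathbb EF=\mathbb E[w_1F]=\mathbb E[ZF]=0.\tag{10}$$

The last cancellation is the reason for the choice of $\omega$.

Let $E$ be the event $\|\hat\epsilon^0\|^2\ge\sigma^2\theta d/2$, whose probability tends to one. Given $M$, the coordinates of $w$ are orthonormal. By (9) and Bessel's inequality, the first row of $(S+\omega I)C-I$ equals $\mathbb E[\mathbf 1_EFw\mid M]$, up to a vector of mean squared norm $o(1)$.

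Take a second, independent voxel with the same $M$, and mark its variables by primes. Then

$$\mathbb E\big\|\mathbb E[\mathbf 1_EFw\mid M]\big\|^2=\mathbb E\big[\mathbf 1_{E\cap E'}FF'(w_1w_1'+X)\big],\qquad X=\sum_{l\ge2}w_lw_l'.\tag{11}$$

Condition on everything except $c_1,w_1,w_1'$. The pair $(Z,Z')$ is then Gaussian and independent of $(w_1,w_1')$. Its correlation $\rho$ is the cosine of the angle between $\hat\epsilon^0$ and $\hat\epsilon^{0\prime}$.

If $\psi$ is orthogonal to all polynomials of degree less than $j$ under the Gaussian law, its Hermite expansion gives $|\mathbb E\psi(Z)\psi(Z')|\le|\rho|^j\,\mathbb E\psi(Z)^2$. By (10), this applies with $j=1$ to $\psi(z)=\mathbb E[w_1F(w_1,z)]$, and with $j=2$ to $\psi(z)=\mathbb EF(w_1,z)$. So (11) is at most

$$K\,\mathbb E\big[\mathbf 1_{E\cap E'}(|\rho|+\rho^2|X|)\big].$$

Because $\hat\epsilon^0$ is a conditional mean of white noise, $\mathbb E[\hat\epsilon^0\hat\epsilon^{0\top}\mid M]\preceq I$. Therefore $\mathbb E\langle\hat\epsilon^0,\hat\epsilon^{0\prime}\rangle^2\le n$, and $\mathbb E[\mathbf 1_{E\cap E'}\rho^2]\le K/d$. Since $|\rho|\le1$ and $\mathbb EX^4\le Kd^2$, Hölder's inequality gives

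$$\mathbb E[\mathbf 1_{E\cap E'}\rho^2|X|]\le(K/d)^{3/4}(Kd^2)^{1/4}\to0.$$

Thus (11) tends to zero. By symmetry, all rows have the same mean squared norm, so

$$\mathbb E\|(S+\omega I)C-I\|_F^2=o(d).$$

Since $S+\omega I\succeq I$, the theorem follows. ∎

Taking traces gives $\frac1d\mathbb E\operatorname{tr}SC\to1-\omega m=\theta m$. As $\mathbb E\|\hat\epsilon\|^2=n-\mathbb E\operatorname{tr}SC$, exchangeability of the rows of $M$ yields

$$\mathbb E\hat\epsilon_i^2\to1-\theta m/\gamma=\sigma^2/v.\tag{12}$$

### A.4 Proof of Theorem 1

Write $(x,y)$ for the test pair. Given $\mathcal D$, the rows $w_j$ of $W$ are independent, with means $\hat w_j$ and covariances $\Gamma_j$. Put $u_j=x_j-\langle\hat w_j,y\rangle/\sqrt d$.

*Step 1: the score of a voxel is almost linear.* Let $f_j(x_j\mid y)$ be the density of $x_j$ given $\mathcal D$ and $y$. Define

$$s_j=\nabla_y\log f_j(x_j\mid y),\qquad\tilde s_j=\frac{u_j\hat w_j}{v\sqrt d}.$$

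We claim that $\mathbb E\|s_j-\tilde s_j\|^2\to0$. Drop $j$, append the test trial to (1) as row $n+1$, and mark the enlarged system by $+$. Differentiating the Gaussian likelihood gives

$$s=\frac{\mathbb E_+[w\epsilon_{n+1}]}{\sigma\sqrt d}=\frac{\hat w_+\hat\epsilon_{+,n+1}+\operatorname{Cov}_+(w,\epsilon_{n+1})}{\sigma\sqrt d}.$$

The claim follows from the moment bounds and three estimates.

- The covariance is the last column of $-\Gamma_+M_+^\top/\sigma$. By row exchangeability and Lemma 1(a), its mean squared norm is $o(d)$.
- By Fact 1 for $n$ and $n+1$ rows, $\mathbb E\|\hat w_+-\hat w\|^2=o(d)$.
- The residual $u$ is a function of the enlarged data, with $\mathbb E[u\epsilon_{n+1}]=\sigma$ and $\mathbb Eu^2\to v$. Together with (12), this gives $\mathbb E(\hat\epsilon_{+,n+1}-\sigma u/v)^2\to0$.

*Step 2: the posterior mean is almost $\hat y^\star$.* The posterior density of $y$ is proportional to $e^{-\|y\|^2/2}\prod_jf_j(x_j\mid y)$. Each $f_j$ is bounded, with bounded gradient. Integration by parts gives

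$$\bar y:=\mathbb E[y\mid\mathcal D,x]=\mathbb E\Big[\sum_js_j\,\Big|\,\mathcal D,x\Big].$$

Since $\sum_j\tilde s_j=Q^{-1}\hat y^\star-(Q^{-1}-I)y$, this rearranges to

$$\bar y-\hat y^\star=Q\,\mathbb E\Big[\sum_j(s_j-\tilde s_j)\,\Big|\,\mathcal D,x\Big].$$

Given $(\mathcal D,y)$, the summands are independent and centered. As $\|Q\|\le1$,

$$\mathbb E\|\bar y-\hat y^\star\|^2\le p\,\mathbb E\|s_1-\tilde s_1\|^2=o(d).$$

The posterior mean minimizes both $R$ and $R_{\rm out}$. Hence $\hat y^\star$ is asymptotically optimal for both.

*Step 3: the error is a trace of $Q$.* We have $\hat y^\star-y=-Qy+Q\sum_j\tilde s_j$. Put $v_j=\sigma^2+\operatorname{tr}\Gamma_j/d$. Then

$$\mathbb E[(\hat y^\star-y)(\hat y^\star-y)^\top\mid\mathcal D]=Q+\sum_j\frac{v_j-v}{v^2d}\,Q\hat w_j\hat w_j^\top Q .$$

Here $\|Q\hat w_j\|^2\le vd$, and $\mathbb E|v_j-v|\to0$ by Lemma 1(c) and Fact 1. Therefore

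$$R(\hat y^\star)\approx\tfrac1d\,\mathbb E\operatorname{tr}Q,\qquad R_{\rm out}(\hat y^\star)\approx\tfrac1d\,\mathbb E\operatorname{tr}\Pi Q.$$

*Step 4: evaluation of the traces.* We follow the resolvent argument of Bai and Zhou (2008). Given $M$, the vectors $\hat w_j$ are i.i.d. with second-moment matrix $\Sigma=I-C$, and $0\preceq\Sigma\preceq I$. Define

$$q_M=\tfrac1d\,\mathbb E[\operatorname{tr}\Sigma Q\mid M],\qquad\tau_M=\frac{p/d}{v+q_M},\qquad T=(I+\tau_M\Sigma)^{-1}.$$

Let $Q_j$ be $Q$ computed without voxel $j$. For any $A=A(M)$ with $\|A\|\le1$, the resolvent identity and the Sherman–Morrison formula give

$$\operatorname{tr}A(T-Q)=\sum_j\frac{\hat w_j^\top TAQ_j\hat w_j/d}{v+\hat w_j^\top Q_j\hat w_j/d}-\tau_M\operatorname{tr}(\Sigma TAQ).$$

The matrix $Q_j-Q$ has rank at most one and norm at most one. In particular, Efron–Stein gives $\operatorname{Var}(\operatorname{tr}\Sigma Q\mid M)=O(d)$. By Lemma 1(b), each numerator equals $\frac1d\operatorname{tr}(\Sigma TAQ)$ and each denominator equals $v+q_M$, up to $o(1)$ in $L^1$. The denominators are at least $v$. The leading terms cancel, so

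$$\mathbb E|\operatorname{tr}A(T-Q)|=o(d).\tag{13}$$

Taking $A=\Sigma$ gives $q_M=\frac1d\operatorname{tr}\Sigma T+o_P(1)$. Multiplying by the bounded quantity $\tau_M$,

$$v\tau_M+1-\tfrac1d\operatorname{tr}T=\delta+o_P(1).$$

By Theorem 2, $T$ differs from $(I+\tau_Mg(M^\top M))^{-1}$ by $o_P(\sqrt d)$ in Frobenius norm. The Marchenko–Pastur theorem then gives

$$v\tau_M+1-\int\frac{d\nu_\gamma}{1+\tau_Mg}=\delta+o_P(1).$$

As a function of $\tau_M$, the left side starts at zero and increases with slope at least $v$. So (3) has a unique solution, and $\tau_M\to\tau$ in probability.

Finally, take $A=I$ and $A=\Pi$ in (13). The projection $\Pi$ is onto $\ker M$, which has dimension $(d-n)_+$, and $g(0)=\zeta$. This gives both limits. ∎

### A.5 Proofs of the corollaries and computation of the translator

*Corollary 1.* We have $\zeta=0$ exactly when $\operatorname{mmse}_P(\theta)=1/(1+\theta)$, that is, when $\eta$ is linear. If $f$ is the density of $r$, then $\eta(r)=r+\theta^{-1}(\log f)'(r)$. Thus $\eta$ is linear exactly when $r$, and hence $w_1$, is Gaussian. The remaining claims follow from $g\ge g(0)=\zeta$, from $\tau>0$, and from $(\delta-1)_+\le v\tau\le\delta$. ∎

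*Corollary 2(a).* The scalar channel compares two unit-variance Gaussians whose means differ by $\alpha_a=\sqrt{\theta/(a(1-a))}$. Let $L$ be their likelihood ratio, and let $\mathbb E_0$ denote expectation given $B=0$. Bayes' rule gives

$$1-m=a(1-a)\,\mathbb E_0\frac{(L-1)^2}{1-a+aL},\qquad\mathbb E_0(L-1)^2=e^{\alpha_a^2}-1.$$

Since $\theta\le\gamma/\sigma^2$, the shifts $\alpha_a$ are bounded. So $m\to1$, $v\to1+\sigma^2$ and $\theta/a\to\alpha^2$. Dominated convergence gives $1-m\sim a(e^{\alpha^2}-1)$. Therefore

$$\zeta=\frac{1-m-m\theta}{1-m\theta}\sim a\big(e^{\alpha^2}-1-\alpha^2\big).$$

To finish, note that $|R^\star-(1+\tau\zeta)^{-1}|\le\gamma$ and $|v\tau-\delta|\le1$. ∎

*Corollary 2(b).* Reeves et al. (2019) proved that, in this limit, the minimizers of $\Phi_\gamma$ tend to $1$ for $c<1$ and to $0$ for $c>1$. In both cases $\theta\to0$.

In the first case, $\zeta\to0$ and $\gamma\to0$, so $R^\star\to1$. In the second, $g\to1$ uniformly and $v\to\sigma^2$. Equation (3) then becomes the Marchenko–Pastur equation for $\frac1d\operatorname{tr}(I+W^\top W/(\sigma^2d))^{-1}$, which is the optimal error with $W$ known. ∎

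*Computation.* Suppose $P$ is bounded and the scalar fixed point is unique. For any $\varepsilon>0$, state evolution (Bayati and Montanari, 2011) shows that a fixed number of message-passing iterations gives an estimate $\tilde W$ with error at most $m+\varepsilon+o(1)$ per entry. By orthogonality, $\mathbb E\|\tilde W-\hat W\|_F^2\le(\varepsilon+o(1))pd$.

The map $H\mapsto(H^\top H+vI)^{-1}H^\top$ is bounded in operator norm and Lipschitz in Frobenius norm. Also, $\operatorname{Cov}(x\mid W,\mathcal D)=WW^\top/d+\sigma^2I$ has bounded norm outside an event of exponentially small probability. Using $\tilde W$ in Definition 1 therefore changes the error by $O(\sqrt\varepsilon)+o(1)$.

Finally, $|\operatorname{mmse}_P'|=\mathbb E\operatorname{Var}(w_1\mid r)^2\le\mathbb Ew_1^4$. The fixed-point map is thus a contraction when $\gamma\,\mathbb Ew_1^4<\sigma^4$.

### A.6 Proof of Theorem 3

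*Part (a).* The decomposition in Step 3 of Appendix A.4 shows that, for fixed $y$, the error $\mathbb E\|\hat y^\star-y\|^2$ is a constant plus $y^\top Gy$, where

$$G=\mathbb EQ^2+\sum_j\frac{\mathbb E\big[\|Q\hat w_j\|^2\,\Gamma_j\big]}{v^2d^2}\preceq\Big(1+\frac p{vd}\Big)I.$$

The matrix $G$ is invariant under permutations of the features, so it acts as a scalar on vectors with coordinate sum zero. For $y\in\mathcal Y_d$ we get $y^\top Gy=\operatorname{tr}G+O(1)$. Since $\operatorname{tr}G$ is the average over Gaussian $y$, Theorem 1 applies.

*A Gaussian channel.* Both remaining parts use

$$\mathbb E\,\mathrm{KL}\Big(\operatorname{Law}(x\mid\mathcal D,y)\,\Big\|\,\mathcal N\big(\hat Wy/\sqrt d,\;vI_p\big)\Big)=o(d).\tag{14}$$

We prove this for Gaussian $y$, and uniformly for $y\in\mathcal Y_d$.

For one voxel, let $e,e'$ be independent posterior draws of $w-\hat w$. By Lemma 1(c), their Gram matrix divided by $d$ tends to $mI_2$. For Gaussian $y$, the pair $(\xi,\xi')=(\langle e,y\rangle,\langle e',y\rangle)/\sqrt d$ therefore tends to $\mathcal N(0,mI_2)$, and $\mathbb E\xi^2\to m$.

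For any sequence $y\in\mathcal Y_d$, permute its coordinates uniformly at random. This leaves the left side of (14) unchanged. We have $\mathbb E(\sum_le_l)^2\le d$ and $\mathbb E\sum_l|e_l|^3=O(d)$.

For a matrix $(a_{kl})$ with zero row and column sums, Bolthausen (1984) bounds the Kolmogorov distance between a unit-variance statistic $\sum_ka_{k,\pi(k)}$ and $\mathcal N(0,1)$ by $K\sum_{k,l}|a_{kl}|^3/d$, where $\pi$ is a uniform permutation. Apply this, given $e$ and $e'$, to any fixed non-zero combination of $\xi$ and $\xi'$. The bound is $O_P(\ell_d/\sqrt d)=o_P(1)$. The same Gaussian limit follows, and

$$\mathbb E\xi^2=\frac1{d-1}\,\mathbb E\Big[\|e\|^2-\frac1d\Big(\sum_le_l\Big)^2\Big]\to m.$$

In both cases, Lemma 2 shows that the conditional law $\mu_d$ of $\xi$ satisfies $\mathbb E\,\mathcal W_2^2(\mu_d,\mathcal N(0,m))\to0$. By convexity,

$$\mathrm{KL}\big(\mu_d*\mathcal N(0,\sigma^2)\,\|\,\mathcal N(0,v)\big)\le\frac{\mathcal W_2^2(\mu_d,\mathcal N(0,m))}{2\sigma^2}.$$

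Summing over the conditionally independent voxels proves (14).

*Part (b).* In the Gaussian channel of (14), $\hat y^\star$ is sufficient: the law of $x$ given $(\hat y^\star,\mathcal D,y)$ does not depend on $y$. Use that law as the reference in the variational formula for $I(y;x\mid\hat y^\star,\mathcal D)$. By the chain rule, this information is at most the left side of (14).

*Part (c).* Let $\iota=\log\big(f(x\mid y,\mathcal D)/f(x\mid\mathcal D)\big)$ be the information density for Gaussian $y$. Let $\tilde\iota$ be the same function for the Gaussian channel. By (14), data processing, and the inequality $\mathbb E_f|\log(f/\tilde f)|\le\mathrm{KL}(f\|\tilde f)+1$, we have $\mathbb E|\iota-\tilde\iota|=o(d)$. Explicitly,

$$2\tilde\iota=\log\det Q^{-1}+\|y\|^2-(y-\hat y^\star)^\top Q^{-1}(y-\hat y^\star).$$

In the Gaussian channel both quadratic forms are $\chi^2_d$, so deviations of order $d$ have exponentially small probability. By (14), their probability also vanishes under the true law.

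Let $Q(u)$ be $Q$ with $v$ replaced by $u$. Step 4 of Appendix A.4 holds for every fixed $u>0$, with $g$ unchanged, and gives a solution $(\tau(u),R^\star(u))$ of (3). We have

$$\frac1d\log\det Q^{-1}=\int_v^\infty\Big(1-\frac1d\operatorname{tr}Q(u)\Big)\frac{du}u .$$

The integrand is at most $\|\hat W\|_F^2/(d^2u^2)$, whose mean is $O(u^{-2})$. So the integral converges in $L^1$ to $\int_v^\infty(1-R^\star(u))\,du/u$.

The bracket defining $\beta^\star$, evaluated at $(u,\tau(u))$, is stationary in $\tau$. Its derivative in $u$ is $\tau(u)-\delta/u=-(1-R^\star(u))/u$, and it vanishes as $u\to\infty$. Hence the limit equals $2\beta^\star$, and $\iota/d\to\beta^\star$ in probability.

For a list of length $N$ and any $\varepsilon>0$, the standard information-density bounds apply (Verdú and Han, 1994). Threshold decoding fails with probability at most

$$\Pr(\iota\le\log N+\varepsilon d)+e^{-\varepsilon d},$$

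and every decoder succeeds with probability at most

$$\Pr(\iota>\log N-\varepsilon d)+e^{-\varepsilon d}.$$

Choosing $\varepsilon<|\beta-\beta^\star|$ completes the proof. ∎
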